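# Technical Report: An Exact Size Threshold for Rearranging Dense Disk Packings with One Gripping Robot and an Aisle Along the Walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a differential drive robot with a gripper is certain to be able to rearrange $n$ labeled disks that are kept away from walls and obstacles, but not from each other. The robot is a disk of radius $r$ that can push and pull, and it starts outside the packing. The object radii lie in $[a,b]$, and the free space of a disk of radius $r+b$ is connected. The answer is decided by the inequality $(r-a)(b-a)\le 2a^2$. When it holds, every task is solvable with $O(n^2)$ grasps, provided that the start and goal centers are farther than $C(r+b\min\{\sqrt k,\,n^{1/6}\})$ from the walls and obstacles. Here $k$ is the number of distinct radii and $C$ is an absolute constant. For congruent objects, a distance of $16(r+b)$ is enough. When the inequality fails, some packing with two radii can be neither assembled nor taken apart, however large the room.

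## I. INTRODUCTION

Vasilopoulos, Vega-Brown, Arslan, Roy and Koditschek [1] study a Warehouseman's Problem in which a disk-shaped unicycle grips passive disks and delivers them among unknown convex obstacles. Their guarantees concern the execution of a plan, and the existence of that plan is left to a search. Their two formal assumptions keep the obstacles apart and keep the goals away from walls and obstacles. Neither one keeps the objects apart.

We ask whether assumptions of this kind can guarantee that a plan exists. Suppose that an empty aisle runs along every wall and around every obstacle, while the rest of the floor is packed arbitrarily tightly. Can a single robot turn any such packing into any other?

### A. Motivation and Related Work

The general Warehouseman's Problem is PSPACE-hard [2]. Reactive methods for a robot that moves disks have been studied empirically [3], and a successor of [1] clears blocking objects by a heuristic that has no completeness guarantee [4]. Sharma and Aloimonos [5] obtain tractable cases for blocks by reserving temporary storage space.

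The strongest existence results that we know concern *self-propelled unit disks* whose start and goal positions are separated [6], [7], [8]. Farhana, Filtser and Goldshtein [8] solve the labeled problem when all these positions are at least $2$ from each other and from the obstacles. They open a corridor by displacing other disks, an idea that we also use. They leave open what distance from the obstacles suffices when start disks may overlap goal disks. In an unbounded plane, disks of any radii can be slid away in order of height [9], but that argument reserves no room for a gripper.

For an overhead gripper, Gao, Feng, Huang and Yu [10] use recursive separators to rearrange congruent unlabeled disks with $O(\sqrt n)$ external storage places. Our high-level planner follows their recursion. Its other tools are also borrowed: separators for several weights [11], Beck–Fiala rounding [12], and grouping by size from bin packing [13], [14]. Our negative example is in the spirit of Böröczky's sparse jammed packings [15], except that some of its disks are held only by being out of the robot's reach.

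### B. Contributions

Let the robot have radius $r$, and let the object radii lie in $[a,b]$. We show that the exact condition for an aisle to guarantee solvability is

$$
(r-a)(b-a)\le 2a^2. \tag{1}
$$

The positive results assume that the robot can pull, that it starts outside the packing, and that the free space of a disk of radius $r+b$ is connected.

Under (1), an aisle of width $12(r+b)$ lets the ground robot imitate an overhead crane: it can transfer any object, however deeply buried, to any vacant place clear of the aisle (Theorem 1). An aisle of width $16(r+b)$ makes every task with congruent objects solvable (Theorem 2). For $k$ distinct radii, width $O(r+b\min\{\sqrt k,n^{1/6}\})$ suffices under (1) (Theorem 3). For bounded $k$, this width depends neither on the number of objects nor on their density. When (1) fails, no width suffices, even for $k=2$ (Theorem 4).

Compared with [8], our constants are larger, but the objects may be passive and unequal, and starts may overlap goals. In all our plans, the sequence of grasped objects and release positions is independent of the obstacles. Only the connecting paths depend on them.

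### C. Organization of the paper

Section II gives the model. Section III develops the robot's maneuvers and treats congruent objects, and Section IV treats unequal ones. Section V proves that (1) is necessary. Section VI gives examples, and Section VII lists what remains open.

## II. PROBLEM FORMULATION

Let $\mathcal O_w\subset\mathbb R^2$ be the closed set formed by the obstacles and the exterior of a bounded workspace. The *clearance* of a point is its distance from $\mathcal O_w$. All bodies are open disks, so they may touch. They may not meet each other or $\mathcal O_w$.

The robot has radius $r\ge0$, center $\mathbf x$ and heading $\mathbf e_\psi=(\cos\psi,\sin\psi)$. It obeys

$$
\dot{\mathbf x}=v\,\mathbf e_\psi,\qquad \dot\psi=\omega,
$$

with inputs of either sign. Object $i\in\{1,\dots,n\}$ has radius $\rho_i\in[a,b]$, where $a>0$. As in [1], the robot can grasp it when its center is at $\mathbf x+(r+\rho_i)\mathbf e_\psi$, and the two then move as one rigid body. Objects move only while grasped, one at a time. We set

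$$
R:=r+b .
$$

A grasped pair lies in the disk of radius $R$ about its *center point* $\mathbf x+\rho_i\mathbf e_\psi$.

A *packing* is a placement of the objects without overlap. A *task* consists of a start packing $\mathbf p$ and a goal packing $\mathbf p^*$. It is *solvable* if a collision-free motion with finitely many grasps brings each object $i$ from $\mathbf p_i$ to $\mathbf p_i^*$. The disks occupied in $\mathbf p$ and in $\mathbf p^*$ are the *start sites* and *goal sites*. Start sites may overlap goal sites arbitrarily.

**Assumption 1 (Passable workspace).** *The set $\mathcal F$ of points with clearance greater than $R$ is connected.*

This holds under the obstacle separation of [1] whenever it holds for the empty floor plan, since the inflated obstacles are then disjoint compact convex sets inside the floor plan's free space. We do not otherwise need convexity.

**Assumption 2 (Aisle of width $w$).** *Every $\mathbf p_i$ and every $\mathbf p_i^*$ has clearance greater than $w$.*

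Given a finite set of centers, call a point of $\mathcal F$ *exposed* if it lies in the unbounded component of the complement of the closed disks of radius $2R$ about those centers.

**Assumption 3 (Robot outside).** *The robot's initial center is exposed with respect to $\mathbf p$.*

We separate planning from execution with one symbolic action. An *overhead move* replaces a packing by another that differs in the position of a single object, without regard to how the object gets there. The *height* of a point is its second coordinate, and $\mathbf e=(0,1)$.

## III. LOW-LEVEL IMPLEMENTATION OF OVERHEAD MOVES

Throughout this section, Assumption 1 and inequality (1) are in force.

### A. Pulling and carrying an object

**Lemma 1.** *Let objects $i$ and $j$ be disjoint, with centers $\mathbf q_i,\mathbf q_j$, and let $\mathbf u$ be a unit vector with $(\mathbf q_j-\mathbf q_i)\cdot\mathbf u\le0$. For every $t\ge0$, object $j$ meets neither object $i$ placed at $\mathbf q_i+t\mathbf u$ nor the robot placed at $\mathbf q_i+(r+\rho_i+t)\mathbf u$.*

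*Proof.* For $s\ge0$ we have $\|\mathbf q_i+s\mathbf u-\mathbf q_j\|^2\ge s^2+(\rho_i+\rho_j)^2$. This proves the claim for the object. For the robot, use the identity

$$
(r+\rho_i)^2+(\rho_i+\rho_j)^2-(r+\rho_j)^2=2\left[2\rho_i^2-(r-\rho_i)(\rho_j-\rho_i)\right]. \tag{2}
$$

If $r-\rho_i$ and $\rho_j-\rho_i$ are both positive, their product is at most $(r-a)(b-a)\le2\rho_i^2$. If both are negative, it is at most $\rho_i^2$. Otherwise it is at most zero. So (2) is nonnegative. ∎

**Lemma 2.** *Suppose that all stationary objects have centers of clearance greater than $3R$, and take exposure with respect to these centers. The empty robot can travel between any two poses with exposed centers. A grasped pair can travel between any two poses with exposed center points.*

*Proof.* Janiszewski's theorem [16] states that if two closed subsets of the sphere have empty or connected intersection, and neither separates two given points, then their union does not separate those points. Apply it to the complement of $\mathcal F$ and to the union of the closed $2R$-disks about the stationary centers. These sets are disjoint. Two exposed points are separated by neither, so they are joined by a path that avoids both. Every point of that path is exposed. Hence the set $\mathcal E$ of exposed points is open and connected.

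In either case, the poses in question form a connected open set homeomorphic to $\mathcal E\times S^1$. They are collision-free because $R+b\le2R$. The vector fields for driving and turning, together with their bracket, span the tangent space. By the Chow–Rashevskii theorem [17], any two poses of a connected open set are then joined within it by finitely many drives and turns. ∎

### B. Elementary moves

An object at height $y$ is *accessible* if no other center has its height in $(y,y+6R)$, or no other center has its height in $(y-6R,y)$. An overhead move is *elementary* if the moved object is accessible both before and after it, and all centers in both packings have clearance greater than $4R$. The reverse of an elementary move is elementary.

**Proposition 1.** *An exposed robot can perform any elementary move with one grasp, and finish exposed.*

*Proof.* Let the object be at $\mathbf q$. Choose $\mathbf u=\pm\mathbf e$ so that every other center $\mathbf q_j$ has either $(\mathbf q_j-\mathbf q)\cdot\mathbf u\le0$ or $(\mathbf q_j-\mathbf q)\cdot\mathbf u\ge6R$. The segment from $\mathbf q$ to $\mathbf z=\mathbf q+3R\mathbf u$ lies in $\mathcal F$. The horizontal line through $\mathbf z$ is at least $3R$ from every center, so $\mathbf z$ is exposed.

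By Lemma 2, the robot can reach $\mathbf z$ with heading $-\mathbf u$. It drives forward to the object, grasps it, and backs up until the center point of the pair is at $\mathbf z$. Objects of the first kind are avoided by Lemma 1. The moving bodies stay within $R$ of the segment, so they also avoid $\mathcal O_w$ and the objects of the second kind.

The same construction applies to the packing after the move and gives a point $\mathbf z'$. Both $\mathbf z$ and $\mathbf z'$ are exposed with respect to the other objects. Lemma 2 takes the pair from its pose at $\mathbf z$ to the required pose at $\mathbf z'$. The second construction, run backward, then deposits the object and leaves the robot at $\mathbf z'$. ∎

Call a placement *layered* if it consists of groups, each a packing, such that of any two groups one has all its centers at least $6R$ higher than all centers of the other. A layered placement is a packing, and any highest or lowest member of a group is accessible.

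In particular, the highest objects of a packing can be raised by a common amount of at least $6R$, one at a time from the top down. Each is a highest member of the unmoved group before its move, and a lowest member of the raised group afterwards. Given enough clearance, these moves are elementary. The lowest objects can be lowered in the same way.

**Theorem 1.** *Suppose that (1) and Assumption 1 hold. If all centers before and after an overhead move have clearance greater than $12R$, then an exposed robot can carry out that move with at most $4n$ grasps, and finish exposed.*

*Proof.* Let $i$ be the object to be moved. Put a depot $8R$ directly above a highest center occurring in either packing. Since elementary moves are reversible, it suffices to transfer $i$ from either packing to the depot in at most $2n$ elementary moves, with all other objects restored.

Order the objects by decreasing height, and raise those preceding $i$ by $6R$. Object $i$ is now accessible. The depot is at least $2R\ge2b$ higher than every center, so $i$ fits there and is accessible there. Move it to the depot.

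Now undo the raising in reverse order. The depot is above every raised position and at least $8R$ above every original one, so it spoils none of these moves. All centers used lie within $8R$ of centers of the two given packings, and so have clearance greater than $4R$. ∎

### C. Congruent objects

When $a=b$, inequality (1) holds for every robot.

**Theorem 2.** *Let all objects have radius $b$, and let Assumptions 1–3 hold with $w=16R$. Then the robot can fill all goal sites with at most $3n$ grasps, and can solve the labeled task with $O(n^2)$ grasps.*

*Proof.* List the $2n$ sites by nondecreasing height. Give goal sites the value $+1$ and start sites the value $-1$. As in the cycle lemma [18], cut the list after a prefix of minimum sum. Call this prefix the *lower* part and the rest the *upper* part.

Read the upper part first and the lower part second. All partial sums are now nonnegative. Hence the $j$th goal site $g_j$ in this reading precedes the $j$th start site $s_j$.

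Displace the sites vertically by the following amounts.

| lower goals | lower starts | upper goals | upper starts |
|:-:|:-:|:-:|:-:|
| $-6R$ | $0$ | $6R$ | $12R$ |

In state $j$, the occupied places are the displaced sites $g_1,\dots,g_j$ and $s_{j+1},\dots,s_n$. Every occupied goal precedes every occupied start in the reading. So, among the occupied sites, undisplaced heights are nondecreasing from each column of the table to the next. Every state is therefore layered, with the columns as groups.

Site $s_j$ is lowest in its group in state $j-1$, and $g_j$ is highest in its group in state $j$. Thus consecutive states differ by an elementary move. State $0$ is reached from the start packing by raising its upper part. State $n$ is reached from the goal packing by raising its upper part and then lowering its lower part, and we run these moves backward. This makes at most $3n$ moves. All centers stay within $12R$ of a site's center, so they have clearance greater than $4R$.

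To correct the labels, use a spare place $2R$ above a highest goal center. It resolves each cycle of length $\ell\ge2$ in $\ell+1$ overhead moves, and Theorem 1 executes these moves. ∎

## IV. DELIBERATIVE PLANNER FOR UNEQUAL OBJECTS

We now look for a sequence of overhead moves that stays close to the sites. The robot and the obstacles play no part until Theorem 3. All implied constants are absolute.

### A. Parking space

Tile the plane with half-open square *cells* of side $2b$. Two cells are *adjacent* if their closures meet. Let $Q$ be the set of cells containing a start or goal center, and let $N=|Q|\le2n$. Objects centered in distinct nonadjacent cells cannot overlap.

Give a disk of radius $\rho$ the *mass* $\rho^2/b^2$. The disks of one packing that are centered in one cell lie in a square of side $4b$, so their total mass is at most $16/\pi<6$.

A *parking cell* is a cell neither in $Q$ nor adjacent to a cell of $Q$. No site meets it. It can hold $\lfloor b/\rho\rfloor^2$ disks of radius $\rho$, and when full it holds mass at least $1/4$.

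**Lemma 3.** *For each integer $t\ge1$, there are at least $4t\sqrt N+4t^2$ parking cells all of whose points lie within $3b(t+2)$ of a start or goal center.*

*Proof.* Let $Q_s$ be the set of cells at most $s$ adjacency steps from $Q$. In cell units, the closed region covered by $Q_{t+1}$ is the Minkowski sum of that covered by $Q_1$ and a square of side $2t$. The Brunn–Minkowski inequality [19] gives $\sqrt{|Q_{t+1}|}\ge\sqrt{|Q_1|}+2t$. Hence $Q_{t+1}\setminus Q_1$ has at least $4t\sqrt N+4t^2$ cells. Each of their points is within $2b(t+2)$ of some start or goal center in both coordinates. ∎

### B. Ordering the cells

Suppose that each cell $c$ carries a vector $\mathbf v_c\in\mathbb R^k$ with $\|\mathbf v_c\|_1\le1$. Write $\mathbf v(S)=\sum_{c\in S}\mathbf v_c$ and $d=k+1$. The next two lemmas combine the techniques of [10], [11], [12] in the form that we need.

**Lemma 4.** *For any set $P$ of $m$ cells, there are a set $Z\subseteq P$ with $|Z|\le10\sqrt{dm}$ and a function $x:P\to[0,1]$ such that*

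$$
\sum_{c\in P}x_c=\frac m2,\qquad \sum_{c\in P}x_c\mathbf v_c=\frac12\mathbf v(P), \tag{3}
$$

*and $x$ is identically $0$ or identically $1$ on each component of $P\setminus Z$.*

*Proof.* Begin with $x\equiv1/2$ and $Z=\emptyset$. We maintain (3) and keep $x$ constant on each component of $P\setminus Z$. Let $U$ be the union of the components on which $x$ is fractional, and suppose that $u=|U|>0$.

Set $\sigma=\lfloor\sqrt{u/(2d)}\rfloor+1$. Some residue class of columns modulo $\sigma$ contains at most $u/\sigma$ cells of $U$, and so does some residue class of rows. Add these cells of $U$ to $Z$. There are at most $2\sqrt{2du}$ of them, and each remaining component of $U$ has at most $(\sigma-1)^2\le u/(2d)$ cells.

Treat the values of $x$ on these components as variables. System (3) consists of $d$ equations. While more than $d$ variables are fractional, move them along a nonzero solution of the homogeneous system until one reaches $0$ or $1$. Afterwards, the fractional components contain at most $u/2$ cells in total.

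Repeat until $U$ is empty. Then $|Z|\le2\sqrt{2dm}\sum_{j\ge0}2^{-j/2}\le10\sqrt{dm}$. ∎

**Lemma 5.** *Any set $P$ of $m$ cells has an ordering in which every initial segment $S$ has these properties:*

*(i) At most $35\sqrt{dm}$ cells of $S$ are adjacent to $P\setminus S$.*

*(ii) $\|\mathbf v(S)-\lambda\mathbf v(P)\|_1\le35\sqrt{dm}$ for some $\lambda\in[0,1]$.*

*Proof.* We use induction on $m$, the empty set being trivial. Apply Lemma 4, and let $P_1$ and $P_0$ be the parts of $P\setminus Z$ where $x=1$ and $x=0$. Each has at most $m/2$ cells, and no cell of one is adjacent to a cell of the other. List $Z$, then $P_1$, then $P_0$, ordering the last two inductively.

If $S\subseteq Z$, both claims hold with $\lambda=0$. Otherwise $S$ ends with an initial segment $S'$ of $P_1$ or $P_0$. A cell counted in (i) either belongs to $Z$ or is counted for $S'$ within its own part. This proves (i), since $10+35/\sqrt2<35$.

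For (ii), let $\lambda'$ and $\mathbf E$ be the coefficient and the error vector that induction gives for $S'$. By (3), if $S'\subseteq P_1$ then

$$
\mathbf v(S)=\frac{\lambda'}2\mathbf v(P)+\sum_{c\in Z}(1-\lambda'x_c)\mathbf v_c+\mathbf E,
$$

and if $S'\subseteq P_0$ then

$$
\mathbf v(S)=\frac{1+\lambda'}2\mathbf v(P)+(1-\lambda')\sum_{c\in Z}(1-x_c)\mathbf v_c+\mathbf E .
$$

Each sum over $Z$ has norm at most $|Z|$, so the same numerical inequality proves (ii). ∎

### C. Objects with few radii

**Proposition 2.** *If there are at most $k$ distinct radii, at most $4n$ overhead moves take $\mathbf p$ to $\mathbf p^*$, using only sites and any prescribed set of $C_1(\sqrt{kN}+k)$ or more parking cells, where $C_1$ is absolute. This remains true if $Q$ is any set of $N$ cells containing the start and goal centers.*

*Proof.* Let $\alpha_j(S)$ and $\beta_j(S)$ be the total masses of the start and goal sites of the $j$th radius that are centered in $S$. Define

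$$
\mathbf v_c=\tfrac1{12}\big(\alpha_j(\{c\})-\beta_j(\{c\})\big)_{j=1}^k .
$$

Then $\|\mathbf v_c\|_1\le1$ and $\mathbf v(Q)=0$. Order $Q$ by Lemma 5. For an initial segment $S$, let $S^\circ$ consist of its cells that are not adjacent to $Q\setminus S$. This set grows with $S$.

Process the cells in order. On adding a cell $c$ to $S$, do the following.

1. Park every object whose start center lies in $c$.
2. While some vacant goal site centered in $S^\circ$ has the radius of a parked object, move such an object onto it.

The moves of step 2 are legal, because all objects still at their starts are centered in $Q\setminus S$. After step 2, the parked mass is

$$
\sum_j\big(\alpha_j(S)-\beta_j(S^\circ)\big)^+\le12\|\mathbf v(S)\|_1+6\,|S\setminus S^\circ|=O(\sqrt{kN}).
$$

The next step 1 adds at most $6$ to this mass.

Store the objects of each radius as a stack of cells, all full except possibly the last. Insert and remove objects only at the last cell, and release a cell when it becomes empty. Parked mass $M$ then occupies at most $4M+k$ cells.

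After $2n$ moves we have $S=S^\circ=Q$, and every goal site holds an object of the correct radius. Correct the labels cycle by cycle through one parking cell. This takes at most $3n/2$ further moves. ∎

### D. Objects with arbitrary radii

A small object can borrow the site of a larger one. This reduces the number of radii without requiring any gap between objects.

**Proposition 3.** *For arbitrary radii, at most $6n$ overhead moves take $\mathbf p$ to $\mathbf p^*$, using only start and goal centers and any prescribed set of $C_2\,n^{1/6}\sqrt N$ or more parking cells, where $C_2$ is absolute.*

*Proof.* Rank the objects by nonincreasing radius. Their total mass is at most $6N$, so the object of rank $\ell$ has mass at most $\min\{1,6N/\ell\}$.

Let band $0$ contain the ranks up to $N$, and let band $j\ge1$ contain those in $(2^{j-1}N,2^jN]$. Band $j$ has at most $2^jN$ objects, each of mass at most $12\cdot2^{-j}$. The number $J$ of nonempty bands is at most $2+\max\{0,\log_2(n/N)\}$.

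Set $K=\lceil N^{1/3}\rceil\le N$ and $g_j=\lceil2^jN/K\rceil\le2^{j+1}N/K$. Divide band $j$ into consecutive groups of $g_j$ objects, the last possibly smaller. There are at most $K$ groups.

Park the first group of each band, in places sized for the band's largest object. This takes at most $48\cdot2^{-j}g_j+1\le96N/K+1$ cells per band. Then, in increasing order of rank, move each remaining object of band $j$ to the start center of the object $g_j$ ranks before it. That site has already been vacated and is at least as large as the arriving object. The unparked objects therefore always lie inside distinct start sites, so these moves are legal.

Give each unparked object a *nominal radius*, equal to the smallest true radius in the preceding group. This is at least its true radius and at most the radius of its borrowed site. The nominal disks thus form a packing with at most $JK$ distinct radii.

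Apply the same procedure to $\mathbf p^*$, with the same ranking and the same parking places. It yields a second packing of the same nominal disks. Proposition 2 connects the two packings using further parking cells, and its moves remain legal for the true radii. Finally, reverse the procedure that was applied to $\mathbf p^*$.

There are at most $n+4n+n$ moves. The number of parking cells needed is

$$
O\big(JN/K+\sqrt{JKN}+JK\big)=O(JN^{2/3})=O(n^{1/6}\sqrt N).
$$

The last step holds because $J(N/n)^{1/6}$ is bounded for $N\le2n$. ∎

Together with the results of Section III, these two plans give the general guarantee.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that (1) holds, that the objects have $k$ distinct radii, and that Assumptions 1–3 hold with*

$$
w\ge C\big(r+b\min\{\sqrt k,\ n^{1/6}\}\big).
$$

*Then the task is solvable with at most $24n^2$ grasps. The sequence of grasped objects and release positions can be chosen without knowledge of $\mathcal O_w$.*

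*Proof.* By Lemma 3, some $t=O(\min\{\sqrt k,n^{1/6}\})$ supplies enough parking cells for Proposition 2 or Proposition 3. For large enough $C$, we have $w\ge12R+3b(t+2)$. Every center in the resulting overhead plan then has clearance greater than $12R$. Theorem 1 executes each of its at most $6n$ moves with at most $4n$ grasps. Neither the overhead plan nor its expansion into elementary moves refers to $\mathcal O_w$. ∎

A small gap between objects removes the dependence on both $k$ and $n$.

**Corollary 1.** *Suppose that (1) holds and that, within each of $\mathbf p$ and $\mathbf p^*$, any two objects are at least $\varepsilon b$ apart, where $0<\varepsilon\le1$. Then Assumptions 1–3 with $w\ge C'(r+b/\sqrt\varepsilon)$ make the task solvable, where $C'$ is absolute.*

*Proof.* Round the radii up to multiples of $b/\lceil2/\varepsilon\rceil$. Both placements remain packings, and there are at most $3/\varepsilon$ distinct radii. Apply Proposition 2 and Lemma 3 to the rounded disks, and Theorem 1 to the true ones. ∎

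## V. PACKINGS THAT THE ROBOT CANNOT TAKE APART

When (1) fails, a small disk between two nearly opposite large ones is out of the robot's reach. Three small disks can in turn hold a large one in place. We arrange for both things to happen everywhere in one finite packing.

**Theorem 4.** *Suppose that $(r-a)(b-a)>2a^2$. Then there is a finite packing of disks of radii $a$ and $b$, with positive gaps between all disks, from which no disk of radius $a$ can ever be moved. This holds in every workspace and for every initial pose of the robot. A task in which this packing is the start or the goal, and some disk of radius $a$ has to change position, is unsolvable.*

*Proof.* The hypothesis implies $b>a$. Put $L=a+b$. For a large integer $m$, define

$$
\phi=\frac\pi m,\qquad D=\frac{L\cos2\phi}{\sin\phi},\qquad \beta=\arccos(\cos2\phi-2\sin\phi).
$$

As $m\to\infty$, we have $\beta\to0$ and $D\phi\to L$.

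*Construction.* On each of the $m$ rays of polar angle $2j\phi$, center large disks at distances $D$ and $D-2L$ from the origin, and a small disk at distance $D-L$. The small disk touches both large ones.

Consecutive outer large centers are $2L\cos2\phi$ apart. Add a small disk touching both, with its center on the outer side of their chord. The resulting isosceles triangle of centers has base angles $2\phi$.

Consecutive inner large centers are $2L\cos\beta$ apart. Add a small disk touching both, with its center on the inner side of their chord. Here the base angles are $\beta$.

*The disks form a packing.* As $m\to\infty$, the arrangement near any one disk converges, up to a rigid motion, to a straight ladder. The ladder has large centers at $(2jL,\pm L)$, and small centers at $(2jL,0)$ and $((2j+1)L,\pm L)$. Its large centers are at least $2L>2b$ apart. Its small centers are at least $\sqrt2L>2a$ apart. A large and a small center that do not form a prescribed contact are at least $\sqrt5L$ apart.

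For large $m$, these strict inequalities settle all pairs whose polar angles differ by less than $4\phi$. All other pairs of centers are at least $2(D-3L)\sin2\phi$ apart, and this tends to $4L$.

*No small disk can be grasped.* Let $\mathbf u_1,\mathbf u_2$ be the unit vectors from a small center toward its two large neighbors. Then $\|\mathbf u_1+\mathbf u_2\|=2\sin\gamma$ for some $\gamma\in\{0,2\phi,\beta\}$. Suppose that the robot touches the small disk in direction $\mathbf u$. One of the two neighbors has $\mathbf u\cdot\mathbf u_l\ge-\sin\gamma$. The squared distance from its center to the robot's center is at most

$$
(r+a)^2+L^2+2(r+a)L\sin\gamma .
$$

By (2) and the hypothesis, $(r+a)^2+L^2<(r+b)^2$. So for large $m$, the robot would overlap that neighbor. Fix such an $m$.

*No large disk can move.* At a large center, each chord to the next center of its ring leans inward from the ring's tangent by $\phi$. An outer large disk thus has one contact pointing radially inward, and two leaning outward from the tangent by $\phi$. An inner large disk has one contact pointing radially outward, and two leaning inward by $\phi+\beta$.

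In both cases, all angular gaps between contacts are less than $\pi$. Hence there is $c\in(0,1)$ such that every displacement $\boldsymbol\xi$ of a large disk has $\boldsymbol\xi\cdot\mathbf u\ge c\|\boldsymbol\xi\|$ for one of its contact directions $\mathbf u$. If $\|\boldsymbol\xi\|=\delta\in(0,cL)$, then

$$
\|L\mathbf u-\boldsymbol\xi\|^2\le L^2-2cL\delta+\delta^2<L^2-cL\delta, \tag{4}
$$

so the displaced disk overlaps a small one.

*Both obstructions survive small gaps.* The overlap that prevents grasping is strict and uniform in the direction of approach. So we can choose $\delta\in(0,cL)$ such that no small disk can be grasped while every center is within $\delta$ of its constructed position. By (4), we can then choose $\delta'\in(0,\delta)$ such that no large center can be at distance exactly $\delta$ from its constructed position while all small centers are within $\delta'$ of theirs.

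Start from any packing whose centers are within $\delta'$ of the constructed ones. Only one object moves at a time. By induction on the grasps, no small disk is ever grasped, and no large center ever reaches distance $\delta$. Dilating the constructed centers by a factor slightly greater than one gives such a packing with positive gaps.

Finally, every motion of the robot can be reversed in time, so the packing is equally impossible as a goal. ∎

This packing and a translate of it, placed in a sufficiently large circular room with the robot outside them, satisfy Assumptions 1–3 for any prescribed $w$. With Theorem 3, this yields the exact threshold.

**Corollary 2.** *Fix $r$, $a$ and $b$. Inequality (1) holds if and only if, for every $n$, there is a width $w$ for which all tasks with $n$ objects of radii in $[a,b]$ that satisfy Assumptions 1–3 are solvable.*

## VI. EXAMPLES

### A. Reading the threshold

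A robot no larger than the smallest object satisfies (1) for every size ratio. A robot of radius $2a$ satisfies it exactly when $b\le3a$, and one of radius $3a$ exactly when $b\le2a$. A robot as large as the largest object satisfies it exactly when $b/a\le1+\sqrt2$.

### B. Narrow aisles

The order of the width in Theorem 2 cannot be reduced. If $r<b$, take a long rectangle of height $h$ with $2R<h<4b$, and place two objects of radius $b$ on its midline, far from the ends. They have clearance $h/2>R$. Their centers can never share an abscissa, so they cannot be exchanged. For $r<b/2$, we may also take $h/2>b+2r$, which meets the goal clearance assumed in [1].

If $r>b$, an object with any clearance in $(b,r)$ is out of reach when it lies near the tip of a sufficiently thin triangular room.

### C. Self-propelled disks

When $r=0$, the robot occupies no space and (1) always holds. The motions of the objects then form a plan for self-propelled disks. By Theorem 2, labeled unit disks can always be reconfigured if the points of clearance greater than $1$ form a connected set and all start and goal centers have clearance greater than $16$. Starts and goals may overlap arbitrarily. For such workspaces, this gives a finite upper bound in the question left open in [8].

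## VII. CONCLUSION AND FUTURE WORK

In a passable workspace with the robot starting outside, an aisle along the walls guarantees every rearrangement exactly when $(r-a)(b-a)\le2a^2$. For a bounded number of radii, the required width is of order $r+b$, however many objects there are and however tightly they are packed.

We have not shown that the factor $\min\{\sqrt k,n^{1/6}\}$ is necessary, and it is open whether, under (1), a width of order $r+b$ suffices for arbitrary radii. The constants are not optimized. We also prove only that the paths between grasps exist. Producing them with the sensor-based controllers of [1] is a natural next step.
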